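\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\dist}{\mathbf d}
\newcommand{\bu}{\mathbf u}
\newcommand{\sA}{\mathsf A}
\newcommand{\sfb}{\mathsf b}
\newcommand{\eps}{\epsilon}

\begin{document}

\title[Labeling Symbolic Models with Shared Noise Paths]
{Labeling Symbolic Models of Stochastic Control Systems with Shared Noise Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Symbolic models whose states are the last $N$ inputs avoid gridding the state
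space of an incrementally stable stochastic control system. With $m$ input
values there are $m^N$ states, and when their outputs are random variables they
are labeled by Monte Carlo simulation. We ask how the number $M$ of Brownian
paths must grow with $N$, at fixed precision and confidence, if all states are
simulated with the same paths and all labels are to be trusted at once. Let
$\tau$ be the sampling time, and let the system contract at exponential rate
$\kappa$ in the $q$th moment, $q\geq2$. If $m\ee^{-\kappa\tau}<1$, then $M$ need
not grow. If $m\ee^{-\kappa\tau}>1$, then $O(\log N)$ paths exclude false
positive labels. This number is doubly logarithmic in the size of the model, and
in general its order cannot be improved. Indeed, put
$c_*=-1/\log(1-\kappa\tau/\log m)$. For each $c<c_*$ we construct one
finite-dimensional system, with Lipschitz coefficients and an additive scalar
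input, on which $c\log N$ paths report, with probability tending to one, that a
target is reached although no input sequence approaches it. The constant is
exact: for Lipschitz observables with values in $[0,1]$, the worst limiting error
over all states as $M,N\to\infty$ and $(\log N)/M\to t<\infty$ equals
$\min\{1,c_*t\}$.
\end{abstract}

\maketitle

\section{Introduction}

A symbolic model replaces a control system by a finite transition system on
which controllers for temporal logic specifications can be computed. For
incrementally stable stochastic systems, such models were obtained in
\cite{ZEMAL} by gridding the state space. The grid can be avoided by taking the
last $N$ inputs as the symbolic state. This idea was introduced for
non-probabilistic switched systems in \cite{LGG}, and carried over to stochastic
switched systems in \cite{ZAG} and to stochastic control systems by Zamani,
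Tkachev and Abate \cite{ZTA}. In one of the models of \cite{ZTA}, the output of a
state is a random variable. Before synthesis can begin, each state has to be
labeled according to the distance between that random variable and the sets in
the specification. In \cite[Section 5.3]{ZTA} the distance is estimated from $M$
simulations, with a guarantee for one state at a time, and it is pointed out that
samples can be reused.

A synthesis algorithm searches through all $m^N$ states, where $m$ is the number
of input values, and it will exploit a false label wherever one occurs. We
therefore ask how many Brownian paths are needed when the same paths serve for
all states and every label has to be reliable. A union bound suggests that $M$
should be proportional to $N$. The principle behind the abstraction suggests that
$M$ need not depend on $N$, since old inputs are forgotten exponentially fast.
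In the worst case neither is right.

Suppose that the system contracts at rate $\kappa$ in the $q$th moment, $q\geq2$,
and let $\tau$ be the sampling time. Define
\begin{equation}\label{rho}
\varrho=\frac{\kappa\tau}{\log m},\qquad
c(\varrho)=\begin{cases}-1/\log(1-\varrho),&\varrho<1,\\ 0,&\varrho\geq1.\end{cases}
\end{equation}
For $\varrho>1$, we show that a number of paths independent of $N$ is enough. For
$\varrho<1$, an input word selected after the paths are drawn can distort about
$c(\varrho)\log N$ of its own samples, and no more. The upper bound holds for
every system in the class. Each smaller constant is attained by a single
finite-dimensional system, which for $q=2$ has a quadratic Lyapunov function.
There, one input word steers $c\log N$ independent copies of the system close to
separately prescribed points of a segment. In particular, exponential incremental
stability does not imply a law of large numbers that is uniform over input words
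of all lengths, even with two input values and a bounded Lipschitz observable.

The lower bound concerns labeling each state from its own simulated outputs, as
in \cite{ZTA}. It can be circumvented by deliberately discarding old inputs
(Remark \ref{scope}). Our results are about the labeling step only and do not use
any bisimulation theorem. Related work on sample averages and common random
numbers is discussed in Subsection \ref{related}.

\section{Stochastic Control Systems}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm of a vector, the Frobenius norm of a
matrix and the cardinality of a set, and $\|Y\|_q=(\EE|Y|^q)^{1/q}$. The results
of Section \ref{labeling} hold equally for the infinity norm used in \cite{ZTA}.
Standard basis vectors are denoted by $\mathbf e_i$, logarithms are natural,
$a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The letter $C$ denotes positive
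constants whose value may change.

\subsection{Stochastic control systems}
A stochastic control system $\Sigma$ is an It\^o equation
\[
\dd\xi=f(\xi,\upsilon)\dd t+\sigma(\xi)\dd W_t
\]
on $\R^n$. Here $W$ is a finite-dimensional Brownian motion, the input $\upsilon$
is a non-random measurable function with values in a bounded set $\mathsf U$ of a
Euclidean space, and $f$ and $\sigma$ are globally Lipschitz in all their
arguments. The solution from the initial condition $a$ is $\xi_{a\upsilon}$.

\section{Incremental Stability}

We use the exponential form of the stability notion of \cite{ZEMAL,ZTA}.

\begin{definition}\label{rate}
Let $q\geq1$ and $\kappa>0$. The system $\Sigma$ \emph{contracts at rate $\kappa$
in the $q$th moment} if there is $C$ such that
\[
\EE|\xi_{a\upsilon}(t)-\xi_{a'\upsilon}(t)|^q\leq C\ee^{-\kappa t}\,\EE|a-a'|^q
\]
for all $t\geq0$, all inputs $\upsilon$, and all pairs of initial conditions
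$a,a'\in L^q$ that are independent of $W$.
\end{definition}

A \emph{Lyapunov function of rate $\kappa$} is a $C^2$ function $V$ with
\[
C^{-1}|x-x'|^q\leq V(x,x')\leq C|x-x'|^q,\qquad
\mathcal L^{u,u'}V\leq-\kappa V+C|u-u'|^q,
\]
where $\mathcal L^{u,u'}$ is the generator of two solutions with inputs $u,u'$ and
the same noise. This is a $\delta$-ISS-M$_q$ Lyapunov function in the sense of
\cite[Definition 3.2]{ZTA}. By It\^o's formula, its existence implies the
property in Definition \ref{rate}.

\section{Symbolic Models with Probabilistic Outputs}

Fix $\tau>0$, a source state $x_s\in\R^n$, and a set $U\subseteq\mathsf U$ of
$m\geq2$ letters. The symbolic model of horizon $N$ has state set $U^N$. A
transition deletes the oldest letter and appends a new one. The output of a word
$w$ is $\xi_{x_sw}(N\tau)$, each letter being applied for time $\tau$.

It is convenient to let all words end at time $0$. Take $W$ on $(-\infty,0]$. For
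$w\in U^l$, let $X_w$ be the value at time $0$ of the solution that starts from
$x_s$ at time $-l\tau$ and is driven by $w$. For the empty word, $X_w=x_s$. The
family $(X_w)_{w\in U^N}$ has the joint law of the outputs. We write $w|l$ for the
last $l$ letters of $w$, with $w|l=w$ if $w$ has fewer than $l$ letters.

Let $A\subset\R^n$ be finite and nonempty. A compact set is handled by passing to
a grid, as in \cite{ZTA}. The label of $w$ is determined by
\[
\dist(w,A)=\min_{a\in A}\|X_w-a\|_q .
\]
Let $W^1,W^2,\ldots$ be independent copies of $W$, shared by all words, and let
$X^i_w$ be the output computed with $W^i$. The estimator of \cite{ZTA} and its
version clipped at level $R$ are
\begin{align*}
\dist_M(w,A)&=\min_{a\in A}\Big(\frac1M\sum_{i=1}^M|X^i_w-a|^q\Big)^{1/q},\\
\dist_M^R(w,A)&=\min_{a\in A}\Big(\frac1M\sum_{i=1}^M(|X^i_w-a|\wedge R)^q\Big)^{1/q}.
\end{align*}
A state receives the label of $A$ when its estimate lies below a threshold by a
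margin $\theta$. Hence there is no false positive label if
$\dist(w,A)\leq\dist_M(w,A)+\theta$ for every $w\in U^N$.

\section{Labeling with Shared Noise Paths}\label{labeling}

\subsection{Main results}
In the upper bounds below, $\Sigma$ contracts at rate $\kappa$ in the $q$th moment
for some $q\geq1$, and $\varrho$ is given by \eqref{rho}. Stability enters only
through the following lemma.

\begin{lemma}\label{increments}
There is $B>0$ such that, for all $l\geq1$ and $w\in U^l$,
\[
\EE|X_w-X_{w|(l-1)}|^q\leq B^qm^{-\varrho l}.
\]
\end{lemma}

\begin{proof}
From time $-(l-1)\tau$ on, both solutions have the same input. At that time their
distance in $L^q$ is at most $\max_{u\in U}\|\xi_{x_su}(\tau)-x_s\|_q<\infty$.
Apply Definition \ref{rate} and $\ee^{-\kappa\tau}=m^{-\varrho}$.
\end{proof}

Our first result compares the samples of a word with those of a short suffix.
They agree except for a few indices, which may depend on the word.

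\begin{theorem}\label{upper}
Let $0<\alpha<\min\{\varrho,1\}$. There is $C_0$, depending only on $\alpha$,
$\varrho$, $m$ and $q$, with the following property. For $M,N\geq1$ and
$\delta\in(0,1)$, put
\begin{equation}\label{kJ}
k=\lceil C_0\log(2M/\delta)\rceil,\qquad J=1+c(\alpha)\log(N/\alpha).
\end{equation}
Then $\|X_w-X_{w|k}\|_q\leq B/M$ for all $w$. Moreover, with probability at least
$1-\delta$,
\[
\big|\{i\leq M:\ |X^i_w-X^i_{w|k}|>B/M\}\big|\leq J
\qquad\text{for every }w\in U^N .
\]
\end{theorem}

The proofs of this theorem and of the next three results are given in the
Appendix. By Lemma \ref{increments}, the set of all $X_w$ is totally bounded in
$L^q$. So for each $\theta>0$ there is a level $R>0$, independent of $N$, with
\begin{equation}\label{clip}
\big\|(|X_w-a|-R)_+\big\|_q\leq\theta/4\qquad\text{for all words $w$ and all }a\in A.
\end{equation}

\begin{corollary}\label{sound}
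Let $q\geq2$, let $R$ satisfy \eqref{clip}, and let $k,J$ be as in \eqref{kJ}. If
\begin{equation}\label{size}
M\geq\frac{8B}{\theta}\qquad\text{and}\qquad
M\geq\Big(\frac{4R}{\theta}\Big)^q\max\Big\{J,\ \log\frac{2m^k|A|}{\delta}\Big\},
\end{equation}
then, with probability at least $1-2\delta$, every $w\in U^N$ satisfies
\[
|\dist_M^R(w,A)-\dist(w,A)|\leq\theta
\qquad\text{and}\qquad \dist(w,A)\leq\dist_M(w,A)+\theta .
\]
\end{corollary}

Since $k$ is logarithmic in $M$, condition \eqref{size} holds for
$M\geq C\log(2N)$, with $C$ independent of $N$. In two cases the horizon drops out
altogether and clipping is unnecessary.

\begin{theorem}\label{free}
Suppose that $\varrho>1$, or that $\sigma$ is affine and $f(x,u)$ is the sum of a
linear function of $x$ and a function of $u$. Then
\[
\lim_{M\to\infty}\ \sup_{N\geq1}\ \EE\max_{w\in U^N}|\dist_M(w,A)-\dist(w,A)|=0 .
\]
\end{theorem}

The main result of the paper shows that for $\varrho<1$ neither the logarithm in
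Theorem \ref{upper} nor its coefficient can be improved. The system in the
statement does not depend on $N$ or $M$.

\begin{theorem}\label{lower}
Let $q\geq2$, $m\geq2$ and $\kappa,\tau>0$ satisfy $\varrho<1$. Let
$0<c<c(\varrho)$ and $0<\eta<1$. There is a system $\Sigma$ on some $\R^n$, with
\[
\mathsf U=[0,m-1],\qquad f(x,u)=f_0(x)+\mathsf Bu,\qquad f_0(0)=0,\qquad\sigma(0)=0,
\]
that has a Lyapunov function of rate $\kappa$, quadratic if $q=2$. There are also
a point $x_*\in\R^n$ with last coordinate $0$ and a number $\gamma>0$ such that
the following hold for $U=\{0,\ldots,m-1\}$ and $x_s=0$.
\begin{itemize}
\item[(i)] For every word $w$, the last coordinate of $X_w$ has $L^q$ norm at
most $\eta$.
\item[(ii)] Let $y_1,y_2,\ldots\in[0,1]$ be non-random. With probability tending
to one as $N\to\infty$, there is $w\in U^N$ with $\dist(w,\{x_*\})\leq N^{-\gamma}$
and
\[
|X^i_w-x_*-y_i\mathbf e_n|\leq N^{-\gamma}\qquad\text{for all }i\leq c\log N .
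\]
\item[(iii)] With probability tending to one as $N\to\infty$,
$\max_{w\in U^N}|X^1_w|\geq\ee^{\gamma N}$.
\end{itemize}
\end{theorem}

The system is described in Section \ref{example}. For labeling it has the
following consequence.

\begin{corollary}\label{false}
Take the system of Theorem \ref{lower} and $A=\{x_*+\mathbf e_n\}$. Then
$\dist(w,A)\geq1-\eta$ for every word $w$. As $N\to\infty$, in probability,
\begin{align*}
\min_{w\in U^N}\dist_M(w,A)&\to0&&\text{if }M\leq c\log N,\\
\max_{w\in U^N}\big(\dist_M(w,A)-\dist(w,A)\big)&\to\infty&&\text{if }M\leq\ee^{\gamma N}.
\end{align*}
\end{corollary}

\begin{proof}
The first two claims follow from (i) and from (ii) with all $y_i=1$. For the
third, use (iii), the bound $\dist_M(w,A)\geq M^{-1/q}|X^1_w-x_*-\mathbf e_n|$,
and the boundedness of $\dist(w,A)$ given by Lemma \ref{increments}.
\end{proof}

Every state of the symbolic model lies on a cycle and can be reached from every
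other state. With $c\log N$ paths, synthesis therefore returns a periodic
schedule that appears to come close to $A$ infinitely often, although no input
sequence from $x_s$ does so even once. The last claim shows that clipping matters
for two-sided accuracy. Without it, the number of paths may have to be a power of
the number of states.

For bounded observables the two bounds meet exactly.

\begin{corollary}\label{exact}
Fix $q\geq2$, $m\geq2$ and $\kappa,\tau>0$. Let $M=M_N\to\infty$ with
$(\log N)/M\to t<\infty$. Then
\[
\sup\ \limsup_{N\to\infty}\ \EE\max_{w\in U^N}
\Big|\frac1M\sum_{i=1}^M\phi(X^i_w)-\EE\phi(X_w)\Big|=\min\{1,c(\varrho)t\}.
\]
The supremum is over all systems, of any finite dimension, that contract at rate
$\kappa$ in the $q$th moment, all $x_s$ and $U$ with $|U|=m$, and all Lipschitz
$\phi:\R^n\to[0,1]$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{upper} with $\delta=1/M$, and Hoeffding's inequality \cite{H}
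to the at most $m^k$ suffixes. With probability at least $1-2/M$, the maximum is
at most
\[
\frac JM+\frac{2B\operatorname{Lip}(\phi)}M+\sqrt{\frac{\log(2m^kM)}{2M}}
=c(\alpha)t+o(1).
\]
It never exceeds $1$. Letting $\alpha\uparrow\min\{\varrho,1\}$ gives the upper
bound. For the lower bound we may assume $\varrho<1$. Use Theorem \ref{lower}(ii)
with all $y_i=1$ and $\phi(x)=(x_n)_+\wedge1$. With probability tending to one,
the maximum is at least $\min\{1,\lfloor c\log N\rfloor/M\}-2N^{-\gamma}$. Now let
$c\uparrow c(\varrho)$.
\end{proof}

\begin{remark}
Sharing the paths is what makes a logarithm possible. Suppose that each state is
simulated with fresh paths, and take $\dd\xi=(\upsilon-\xi)\dd t+\dd W_t$. Any
fixed interval, however remote, contains $X_w$ with probability at least some
$p_0>0$, uniformly over nonempty words. Some state then has all its samples in
that interval with probability at least $1-\exp(-m^Np_0^M)$. So the number of
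fresh paths per state must grow linearly in $N$.
\end{remark}

\begin{remark}\label{scope}
At a fixed precision one can choose $k$ by Lemma \ref{increments} and label $w$
from the samples of $w|k$. The number of paths is then independent of $N$.
Corollary \ref{false} shows that this apparently cruder procedure can be correct
when exact simulation of the full words is not.
\end{remark}

\subsection{Relationship with existing results in the literature}\label{related}
The sample size in \cite[Section 5.3]{ZTA} needs no stability assumption. It is
exponential in $N$ and linear in $|A|$ and $1/\delta$, and covering all states
multiplies it by $m^N$. For bounded observables, the standard argument for sample
averages over a finite set \cite{KSH} gives $M=O(N\log m)$. Under exponential
stability, Corollary \ref{sound} reduces this to $O(\log N)$. Recent limit
theorems and rates for sample averages in open-loop control \cite{AMS,JM} concern
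uncertain differential equations on a fixed time interval.

The closest earlier work that we know is that of Ng and Jordan \cite{NJ}, who
evaluate all policies on the same random numbers. They prove uniform convergence
for discounted rewards under assumptions on complexity and regularity. They also
show that it can fail, using infinitely many actions and an irregular simulator.
Reppen and Soner \cite{RS} explain overfitting of rich feedback classes by their
ability to anticipate the sampled noise. We use the same idea of anticipation.
In Theorem \ref{lower}, however, there are finitely many input values, no
feedback, and fixed Lipschitz dynamics that contract exponentially. Estimators
built by chaining, such as that of Bartl and Mendelson \cite{BM}, combine samples
of different members of a class, as in Remark \ref{scope}. They do not describe
the sample averages studied here.

The proof of Theorem \ref{upper} is a chaining argument along suffixes. The
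construction below uses the familiar fact that a stochastic flow can behave very
differently at initial conditions selected in view of the noise; see \cite{CES}
for recent examples. We are not aware of an earlier occurrence of the order
$\log N$ or of the constant $c(\varrho)$ in this problem.

The traffic model in \cite{ZTA} is reported to have $m=3$, $\kappa=300$ and
$\tau=0.00277$. These values give $\varrho\approx0.76$ and
$c(\varrho)\approx0.71$. That model is linear, so Theorem \ref{free} covers it.
By Theorem \ref{lower}, its stability parameters alone would not have sufficed.

\section{Example}\label{example}

We now construct the system of Theorem \ref{lower}. After rescaling time we may
take $\tau=1$, so that $\varrho=\kappa/h$ with $h=\log m$.

The system is a cascade. A linear register stores $k$ letters at scale about
$\ee^{-\kappa k/q}$. They encode a direction that is fed into a noisy amplifier.
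The amplifier contracts in the $q$th moment, but for a typical noise path one of
the $m^k$ directions is amplified by nearly $m^{k/q}$. A final coordinate holds
the result for the remaining $K$ steps, losing a factor of about
$\ee^{-\kappa K/q}$. Gain and loss balance when $(K+k)/K=1/(1-\varrho)$. Each
further sample that is to be steered thus multiplies the length of the word by
$1/(1-\varrho)$, which explains $c(\varrho)$.

Choose $\Theta>1/(1-\varrho)$ with $c\log\Theta<1$. Then
$h>\kappa\Theta/(\Theta-1)$, so there are $\lambda>\kappa/q$ and $\eps\in(0,1)$
with
\begin{equation}\label{margin}
\frac{(1-\eps)h}{q}>\lambda(1+2\eps+D),\qquad
D:=\eps\sqrt\Theta+\frac{1+\eps\sqrt\Theta}{\Theta-1}.
\end{equation}
Put $\eps_1=\eps(1-\Theta^{-1/2})$ and $\Lambda=\max\{2\lambda,h/\eps_1\}$. The
three lemmas of this section are proved in the Appendix.

\subsection{The register}
The register has state $Z=(z_0,z)\in\R\times\R^L$ and dynamics
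\[
\dot z_0=2\lambda(u-z_0),\qquad \dot z=(\mathsf S-\lambda I)z+\sfb'u,
\]
with $\mathsf S$ skew-symmetric. We abbreviate this as $\dot Z=\sA Z+\sfb u$. A
\emph{history} is a sequence $\bu=(u_0,u_1,\ldots)$ of letters, the most recent
first. It leaves the register in the state
\[
Z(\bu)=\sum_{i\geq0}u_i\int_i^{i+1}\ee^{\sA t}\sfb\dd t .
\]
Starting from $Z=0$ amounts to completing a finite history by zeros. Let
$i(\bu,\bu')$ be the first index at which two histories differ, or $\infty$ if
they agree. Let $\mathcal H$ be the set of histories with
$u_0=\cdots=u_{L'-1}=1$.

\begin{lemma}\label{register}
One can choose $L$, $L'$, $\mathsf S$, $\sfb'$ and $C$ so that, for all
$\bu,\bu'\in\mathcal H$ and $t,t'\in[-3,4]$, we have
$\ee^{-2\lambda}\leq z_0(\bu)\leq\ee^{2\lambda}$ and
\[
\ee^{-\lambda i(\bu,\bu')}+|t-t'|\leq C\,|\ee^{\sA t}Z(\bu)-\ee^{\sA t'}Z(\bu')| .
\]
\end{lemma}

\subsection{The amplifier}
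The noise has components $W_0,\ldots,W_P$. Let $\vartheta:\R\to[0,\pi/2]$ be
smooth, $1$-periodic and zero near the integers. A sequence
$v\in\{1,\ldots,P\}^{\mathbb Z}$ selects a noise direction at each time through
the unit vector
\[
e_v(t)=\cos\vartheta(t)\,\mathbf e_0+\sin\vartheta(t)\,\mathbf e_{v_{\lfloor t\rfloor}}
\in\R^{P+1}.
\]

\begin{lemma}\label{amplifier}
One can choose $\vartheta$ so that the following holds for all large $P$. There
are $d\in\N$, numbers $b,s>0$, Lipschitz maps $F:\R^d\to\R^d$ and
$G:\R^d\to\R^{d\times(P+1)}$, and smooth, uniformly Lipschitz curves $\psi_v$ in
the unit sphere of $\R^d$, such that for all $x,x',v,t$ and all $r\geq0$,
\begin{gather}
\langle x-x',F(x)-F(x')\rangle+\tfrac{q-1}2|G(x)-G(x')|^2\leq-\Lambda|x-x'|^2,
\label{diss}\\
F(r\psi_v(t))=r\big(\dot\psi_v(t)-b\psi_v(t)\big),\qquad
G(r\psi_v(t))=sr\,\psi_v(t)e_v(t)^T,\label{ray}\\
s\,\EE\max_{1\leq l\leq P}\int_0^1\sin\vartheta\dd W_l-b-\frac{s^2}2
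>\frac{(1-\eps)\log P}{q}.\label{growth}
\end{gather}
\end{lemma}

Fix such a $P$ with $h/\log P<\eps_1$.

\subsection{The decoder and the complete system}
For large $j$, put
\[
k_j=\lceil\Theta^j\rceil,\quad Q_j=\eps\Theta^j,\quad
\beta_j=\ee^{-\lambda k_j-2\lambda Q_j},\quad
n_j=\Big\lfloor\frac{hk_j-\log(k_j^3+1)}{\log P}\Big\rfloor .
\]
A \emph{message of order $j$} is a block of $k_j$ letters. Consider the pairs
$(v,g)$ in which $v_l=1$ unless $1\leq l\leq n_j$, and the gain $g$ belongs to
$\{\ee^{-l/k_j}:l=0,\ldots,k_j^3\}$. There are at most $m^{k_j}$ such pairs.
Assign a pair to each message so that every pair occurs. Let
$\varphi(t)=(t\wedge(1-t))_+$.

\begin{lemma}\label{decoder}
For $j_0$ large enough, there is a Lipschitz map $\Gamma:\R^{1+L}\to\R^d$ with
$|\Gamma|\leq\Lambda\min\{1,\lambda\eta\}$ that vanishes unless
$0<z_0<1-\ee^{-2\lambda}$ and satisfies
\begin{equation}\label{release}
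\Gamma\big(\ee^{\sA t}Z(\bu)\big)
=\sum_{j\geq j_0}\beta_jg^j\varphi(t-Q_j)\psi_{v^j}(t-Q_j)
\end{equation}
for $\bu\in\mathcal H$ and $t\geq0$. Here $(v^j,g^j)$ is the pair assigned to the
message $(u_{L'+k_j-1},\ldots,u_{L'})$.
\end{lemma}

The system $\Sigma$ has state $(Z,x,y)\in\R^{1+L}\times\R^d\times\R$ and equations
\begin{equation}\label{system}
\begin{aligned}
\dd Z&=(\sA Z+\sfb\upsilon)\dd t,\\
\dd x&=(F(x)+\Gamma(Z))\dd t+G(x)\dd W_t,\\
\dd y&=(|x|-\lambda y)\dd t .
\end{aligned}
\end{equation}
The point $x_*$ is $(-\sA^{-1}\sfb,0,0)$, the equilibrium for the constant input
$1$.

\section{Conclusions}
For systems that contract exponentially in the $q$th moment, $q\geq2$, the
reliability of labeling with shared paths changes at $m\ee^{-\kappa\tau}=1$. Below
this value the horizon does not affect the number of paths needed. Above it, false
positive labels are excluded by a number of paths of order $\log N$, and some
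systems require that order. At the critical value, Corollary \ref{sound} gives
$o(\log N)$, and we have not determined the exact order. The system of Section
\ref{example} is high-dimensional and its coefficients are only Lipschitz. We
leave open the best constant in a prescribed dimension, and for $1\leq q<2$.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Theorem \ref{upper}]
Put $\varepsilon=(\varrho-\alpha)/3$. Choose $C_0$ so that the integer $k$ in
\eqref{kJ} always satisfies
\begin{equation}\label{tail}
\varsigma:=\sum_{l>k}m^{-\varepsilon l/q}\leq\frac{\delta}{3M}.
\end{equation}
The first claim follows by summing the bounds of Lemma \ref{increments}.

Call the index $i$ \emph{bad at level $l$} for a word $w$ of length at least $l$
if
\[
|X^i_{w|l}-X^i_{w|(l-1)}|>Bm^{-\varepsilon l/q}.
\]
This event depends only on $w|l$ and $W^i$. By Markov's inequality, its
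probability is at most $m^{-(\varrho-\varepsilon)l}=m^{-(\alpha+2\varepsilon)l}$.
If $i$ is bad at no level above $k$, then $|X^i_w-X^i_{w|k}|\leq B/M$ by
\eqref{tail}.

A \emph{configuration} consists of an integer $K>k$, a word $w\in U^K$, a set
$I\subseteq\{1,\ldots,M\}$, and levels $l_i\in(k,K]$, $i\in I$, whose sum $S$
satisfies $\alpha S\geq K$. It \emph{occurs} if each $i\in I$ is bad at level
$l_i$ for $w$. By independence of the paths, and since $S\geq\alpha S\geq K$, this
has probability at most
\[
m^{-(\alpha+2\varepsilon)S}\leq m^{-K}m^{-\varepsilon K}\prod_{i\in I}m^{-\varepsilon l_i}.
\]
Sum over the $m^K$ words, then over $I$ and the levels, and then over $K$. The
probability that some configuration occurs is at most
\[
\sum_{K>k}m^{-\varepsilon K}\Big(1+\sum_{l>k}m^{-\varepsilon l}\Big)^M
\leq\varsigma\,\ee^{M\varsigma}\leq\delta .
\]

Suppose that no configuration occurs, and that $r\geq1$ indices are bad for
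$w\in U^N$ at levels above $k$. Choose one such level for each of them, and order
these as $l_1\leq\cdots\leq l_r\leq N$. Put $S_j=l_1+\cdots+l_j$. The word $w|l_j$
and the first $j$ indices do not form a configuration, so
\[
\alpha S_j<l_j=S_j-S_{j-1},\qquad\text{that is,}\qquad S_{j-1}<(1-\alpha)S_j .
\]
Therefore $1\leq S_1\leq(1-\alpha)^{r-1}S_r\leq(1-\alpha)^{r-1}N/\alpha$, which
gives $r\leq J$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sound}]
Let $\bar Y$ be the average of $M$ independent copies of a variable
$Y\in[0,1]$ with mean $\mu$. By \cite[Theorem 1]{H}, the probability that
$\bar Y\geq z$, for $z>\mu$, or that $\bar Y\leq z$, for $z<\mu$, is at most
$\exp(-M\operatorname{kl}(z,\mu))$. Here $\operatorname{kl}$ is the binary
relative entropy, which is at least $(\sqrt z-\sqrt\mu)^2$. As $q\geq2$, we have
$|z^{1/q}-\mu^{1/q}|\leq|\sqrt z-\sqrt\mu|^{2/q}$, and hence
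\[
\PP\big(|\bar Y^{1/q}-\mu^{1/q}|>(t/M)^{1/q}\big)\leq2\ee^{-t}.
\]
Apply this to $Y=(|X_{w|k}-a|\wedge R)^q/R^q$ with $t=\log(2m^k|A|/\delta)$. With
probability at least $1-\delta$, the empirical and true $L^q$ norms of
$|X_{w|k}-a|\wedge R$ differ by at most $\theta/4$, for all $w\in U^N$ and
$a\in A$.

Replacing $w|k$ by $w$ changes the true norm by at most $B/M\leq\theta/8$. On the
event of Theorem \ref{upper}, it changes the empirical norm by at most
$B/M+R(J/M)^{1/q}\leq3\theta/8$. Removing the clipping from the true norm costs at
most $\theta/4$, by \eqref{clip}. The errors add up to $\theta$. Take the minimum
over $a$, and note that $\dist_M^R\leq\dist_M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{free}]
Let $\Delta_l=\max_{w\in U^l}|X_w-X_{w|(l-1)}|$. Bounding a maximum of $q$th
powers by their sum gives $\EE\Delta_l^q\leq B^qm^{(1-\varrho)l}$. In the linear
case, the difference of two solutions with a common input solves an equation that
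does not involve the input. So $X_w-X_{w|(l-1)}$ depends only on the oldest letter
of $w$, and $\EE\Delta_l^q\leq B^qm^{1-\varrho l}$. In both cases
$\sum_l\|\Delta_l\|_q<\infty$.

By the triangle inequality and Jensen's inequality, replacing every $w$ by $w|k$
changes the expectation in the statement by at most $2\sum_{l>k}\|\Delta_l\|_q$,
for all $M$ and $N$. For the finitely many words of length at most $k$, the law of
large numbers in $L^1$ applies to $|X_w-a|^q$. Let $M\to\infty$ and then
$k\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{register}]
Take $L$ odd with $\ee^{-\lambda L}\leq1/(2m)$. The cyclic shift $\Pi$ of the
coordinates of $\R^L$ is then a rotation, so $\Pi=\ee^{\mathsf S}$ with
$\mathsf S$ skew-symmetric. The matrix $\int_0^1\ee^{(\mathsf S-\lambda I)t}\dd t$
is invertible, and we let $\sfb'$ be the preimage of $\mathbf e_1$. Then
\[
z(\bu)=\sum_i\ee^{-\lambda i}u_i\Pi^i\mathbf e_1,\qquad
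z_0(\bu)=(1-\ee^{-2\lambda})\sum_i\ee^{-2\lambda i}u_i .
\]
Write $i=i(\bu,\bu')$. The coordinate along $\Pi^i\mathbf e_1$ shows that
\[
|z(\bu)-z(\bu')|\geq\ee^{-\lambda i}\Big(1-\frac{m-1}{2m-1}\Big)\geq\tfrac12\ee^{-\lambda i},
\]
whereas $|z_0(\bu)-z_0(\bu')|\leq m\ee^{-2\lambda i}$. On $\mathcal H$ we have
$|z_0-1|\leq m\ee^{-2\lambda L'}$, which gives the bounds on $z_0$ for large $L'$.

Let $\Delta=|\ee^{\sA t}Z(\bu)-\ee^{\sA t'}Z(\bu')|$. The constants below do not
depend on $L'$. Comparing the logarithms of the first coordinates,
$\ee^{-2\lambda t}z_0(\bu)$ and $\ee^{-2\lambda t'}z_0(\bu')$, gives
$|t-t'|\leq C(\Delta+\ee^{-2\lambda i})$. Comparing the other coordinates gives
$\ee^{-\lambda i}\leq C(\Delta+|t-t'|)$. Since $i\geq L'$,
\[
\ee^{-\lambda i}+|t-t'|\leq C\Delta+C\ee^{-\lambda L'}\ee^{-\lambda i}.
\]
For large $L'$, the last term is absorbed by the left-hand side.
\end{proof}

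The next two proofs use Kirszbraun's theorem \cite{K}: a Lipschitz map from a
subset of a Euclidean space to a Euclidean space extends to the whole space with
the same Lipschitz constant.

\begin{proof}[Proof of Lemma \ref{amplifier}]
Choose $\vartheta$, equal to $\pi/2$ on $[1/4,3/4]$, and an integer $\ell\geq1$ so
that
\begin{equation}\label{theta}
2\varsigma-1-1/\ell>1-\eps,\qquad\text{where }
\varsigma=\Big(\int_0^1\sin^2\vartheta\dd t\Big)^{1/2}.
\end{equation}
In this proof, constants depend on $\vartheta$ and $\ell$ but not on $P$.

\emph{Step 1: a curve that determines the current symbol.} Put
$\tilde e_v(t)=\sin\vartheta(t)\,\mathbf e_{v_{\lfloor t\rfloor}}$ and
\[
\zeta_v^\pm(t)=\int_0^\infty8\ee^{-8t'}\tilde e_v(t\pm t')\dd t',\qquad
\omega_v(t)=\big(1,\cos2\pi t,\sin2\pi t,\zeta_v^+(t),\zeta_v^-(t)\big).
\]
Then $1\leq|\omega_v|\leq2$, and the first two derivatives of $e_v$ and $\omega_v$
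are bounded by a constant. Let unprimed quantities be evaluated at $(v,t)$ and
primed ones at $(v',t')$. We claim that
\begin{equation}\label{tape}
|e-e'|+|\dot e-\dot e'|+|\dot\omega-\dot\omega'|\leq C|\omega-\omega'| .
\end{equation}
Shifting sequences and times by integers, we may assume $t\in[0,1)$ and
$|t-t'|\leq1/2$. The trigonometric coordinates give $4|t-t'|\leq|\omega-\omega'|$.
By the bounds on the derivatives, it is thus enough to treat $t=t'$.

If $v_0=v_0'$, then $e=e'$ and $\dot e=\dot e'$. If $v_0\neq v_0'$ and $t\leq1/2$,
coordinate number $v_0$ of $\zeta_v^+(t)-\zeta_{v'}^+(t)$ is at least
\[
\Big(\int_{1/2}^{3/4}-\int_1^\infty\Big)8\ee^{-8(t''-t)}\dd t''
\geq\ee^{-4}-\ee^{-6}-\ee^{-8}>\ee^{-5}.
\]
For $t\geq1/2$, the same holds for $\zeta^-$ by symmetry. This bounds the first two
terms in \eqref{tape}. The third follows from
$\dot\zeta_v^\pm=\pm8(\zeta_v^\pm-\tilde e_v)$.

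\emph{Step 2: the coefficients on a cone.} Let $\hat\omega=\omega/|\omega|$, and
define
\[
\psi_v(t)=e_v(t)^{\otimes\ell}\otimes\hat\omega_v(t).
\]
These are unit vectors in a finite-dimensional Euclidean space $\R^d$. Put
$\rho_1=\langle e,e'\rangle$ and $\rho_2=\langle\hat\omega,\hat\omega'\rangle$. Both
lie in $[0,1]$, and $\langle\psi,\psi'\rangle=\rho_1^\ell\rho_2\leq\rho_2$. Hence
$|\hat\omega-\hat\omega'|\leq|\psi-\psi'|$. We recover $\omega$ by dividing
$\hat\omega$ by its first coordinate, which is at least $1/2$, so
$|\omega-\omega'|\leq C|\psi-\psi'|$. With the product rule and \eqref{tape}, this
gives a constant $C_1$ such that
\[
|\dot\psi|\leq C_1,\qquad|\dot\psi-\dot\psi'|\leq C_1|\psi-\psi'| .
\]
Let $x=r\psi$ and $x'=r'\psi'$ with $r,r'\geq0$. Then
\begin{equation}\label{polar}
|x-x'|^2=(r-r')^2+rr'|\psi-\psi'|^2\geq2rr'(1-\rho_1^\ell\rho_2).
\end{equation}
Consequently
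\[
|r\dot\psi-r'\dot\psi'|\leq C_1|r-r'|+C_1(r\wedge r')|\psi-\psi'|\leq2C_1|x-x'| .
\]
Also $\ell\rho_1^\ell(1-\rho_1)\leq1-\rho_1^\ell\leq1-\rho_1^\ell\rho_2$, so by
\eqref{polar},
\[
|xe^T-x'e'^T|^2=|x-x'|^2+2rr'\rho_1^\ell\rho_2(1-\rho_1)\leq(1+1/\ell)|x-x'|^2 .
\]
Thus $F_0(r\psi)=r\dot\psi$ and $G_0(r\psi)=r\psi e^T$ are well defined on the cone
of all points $r\psi_v(t)$, with Lipschitz constants $2C_1$ and $\sqrt{1+1/\ell}$.
Extend them to $\R^d$ with the same constants.

\emph{Step 3: the parameters.} Set
\[
s=\frac{\sqrt{2\log P}}q,\qquad b=\Lambda+2C_1+\frac{q-1}2\Big(1+\frac1\ell\Big)s^2,
\]
and let $F(x)=F_0(x)-bx$ and $G=sG_0$. Then \eqref{diss} and \eqref{ray} hold. The
integrals in \eqref{growth} are independent centered Gaussian variables of variance
$\varsigma^2$, so their expected maximum is $(\varsigma+o(1))\sqrt{2\log P}$. As
$C_1$ does not depend on $P$, the left-hand side of \eqref{growth} equals
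\[
\frac{\log P}q\Big(2\varsigma-1-\frac{q-1}{q\ell}+o(1)\Big).
\]
By \eqref{theta}, this proves \eqref{growth} for large $P$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{decoder}]
For $\bu\in\mathcal H$ and $t\in[-3,4]$, prescribe
\[
\Gamma_j\big(\ee^{\sA(Q_j+t)}Z(\bu)\big)=\beta_jg^j\varphi(t)\psi_{v^j}(t).
\]
We have $|\ee^{\sA Q_j}Z|\geq\ee^{-2\lambda Q_j}|Z|$. So by Lemma \ref{register},
the arguments that belong to $(\bu,t)$ and $(\bu',t')$ are at distance at least
\[
C^{-1}\ee^{-2\lambda Q_j}\big(\ee^{-\lambda i(\bu,\bu')}+|t-t'|\big).
\]
If the two messages agree, the prescribed values differ by at most
$C\beta_j|t-t'|$. Otherwise $i(\bu,\bu')<L'+k_j$, and the values differ by at most
$2\beta_j$. By the choice of $\beta_j$, the map $\Gamma_j$ is well defined and
Lipschitz, uniformly in $j$. Extend it to $\R^{1+L}$ and compose it with the
projection onto the ball of radius $\beta_j$.

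Let $\chi:\R\to[0,1]$ be Lipschitz, equal to $1$ on $[\ee^{-4\lambda},\ee^{2\lambda}]$
and to $0$ outside $[\ee^{-6\lambda},\ee^{4\lambda}]$. Define
\[
\Gamma(Z)=\sum_{j\geq j_0}\chi(\ee^{2\lambda Q_j}z_0)\,\Gamma_j(Z).
\]
The summands are uniformly Lipschitz, because $\beta_j\ee^{2\lambda Q_j}\leq1$. For
large $j_0$ their supports are disjoint, so $\Gamma$ is Lipschitz. Increasing $j_0$
gives the stated conditions on its size and support.

At the point $\ee^{\sA(Q_j+t)}Z(\bu)$, the argument of $\chi$ in the $j$th summand
lies in $[\ee^{-2\lambda(t+1)},\ee^{-2\lambda(t-1)}]$. So the cutoff equals $1$ for
$t\in[0,1]$, where $\varphi$ is supported, and $0$ for $t\notin[-3,4]$. This proves
\eqref{release}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We use the system \eqref{system}, whose coefficients have the required form. Shift
time so that a word of length $N$ acts on $[0,N]$. Constants depend on the system,
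but not on $N$, $j$ or the word.

\emph{Step 1: stability and claim (i).} Write $\delta Z,\delta x,\delta y$ for the
differences of two states, and $\mathcal L=\mathcal L^{u,u'}$. Since $q\geq2$,
It\^o's formula and \eqref{diss} give
\begin{align*}
\mathcal L|\delta y|^q&\leq q|\delta y|^{q-1}(-\lambda|\delta y|+|\delta x|),\\
\mathcal L|\delta x|^q&\leq q|\delta x|^{q-1}(-\Lambda|\delta x|+C|\delta Z|),\\
\mathcal L|\delta Z|^q&\leq q|\delta Z|^{q-1}(-\lambda|\delta Z|+C|u-u'|).
\end{align*}
We have $q\Lambda>q\lambda>\kappa$. By Young's inequality,
$V=|\delta y|^q+K_1|\delta x|^q+K_2|\delta Z|^q$ is a Lyapunov function of rate
$\kappa$ if first $K_1$ and then $K_2$ are taken large enough.

The same computation applies to two solutions of the equation for $x$ in which
$\Gamma(Z)$ is replaced by bounded non-random functions $\Phi,\Phi'$ of time. It
yields
\begin{equation}\label{contract}
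\|\delta x(t)\|_q\leq\ee^{-\Lambda(t-t_0)}\|\delta x(t_0)\|_q
+\int_{t_0}^t\ee^{-\Lambda(t-t')}|\Phi(t')-\Phi'(t')|\dd t'.
\end{equation}
For a fixed word, $Z$ is non-random. Comparison with the zero solution gives
$\|x(t)\|_q\leq\min\{1,\lambda\eta\}$, and hence $\|y(t)\|_q\leq\eta$. This is (i).

\emph{Step 2: an episode in a fixed word.} An \emph{episode of order $j$} is a
message of order $j$, followed by $L'$ ones and then by
$\lceil\sqrt\Theta\,Q_j\rceil$ zeros. Its length is at most
$(1+\eps\sqrt\Theta)\Theta^j+L'+2$. Suppose that a fixed word contains such an
episode, with pair $(v,g)$. Let $t_j$ be the instant $Q_j$ time units after its
zeros begin, let $t_j'$ be its end, and put $I_j=[t_j,t_j']$.

Both $1-\Theta^{-1}$ and $\sqrt\Theta-1$ exceed $1-\Theta^{-1/2}$. So for large $j$,
\[
Q_j-Q_{j-1}-1\geq\eps_1k_j,\qquad t_j'-t_j-1\geq\eps_1k_j\geq n_j+1,\qquad
\lceil\sqrt\Theta\,Q_j\rceil<Q_{j+1}.
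\]
By \eqref{release}, $\Gamma(Z(t))=\beta_jg\varphi(t-t_j)\psi_v(t-t_j)$ throughout
$[t_j-\eps_1k_j,t_j']$. On that interval it vanishes outside $[t_j,t_j+1]$.

Let $\widetilde W(t)=W(t_j+t)-W(t_j)$, and let $r_v\geq0$ solve the linear equation
\[
\dd r_v=(\varphi-br_v)\dd t+sr_v\,e_v^T\dd\widetilde W,\qquad r_v(0)=0 .
\]
By \eqref{ray}, the process
\[
\bar x(t)=\beta_jg\,r_v(t-t_j)\psi_v(t-t_j),\qquad t\in I_j,
\]
solves the same equation as $x$ on $I_j$, starting from $0$. Since
$\Lambda\eps_1\geq h$, inequality \eqref{contract} gives $\|x(t_j)\|_q\leq m^{-k_j}$
and
\begin{equation}\label{clean}
\|x(t)-\bar x(t)\|_q\leq m^{-k_j}\quad(t\in I_j),\qquad\|x(t_j')\|_q\leq m^{-k_j}.
\end{equation}
Applied to $r_v\psi_v$, it also gives $\EE\int_0^{t_j'-t_j}r_v\dd t\leq1/\Lambda$.

\emph{Step 3: a message adapted to the noise.} Assume that the position of the
episode satisfies
\begin{equation}\label{age}
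N-t_j\leq D\Theta^j+(L'+2)j .
\end{equation}
For $1\leq l\leq n_j$, let $v_l^*$ be the index $p\in\{1,\ldots,P\}$ that maximizes
$\int_l^{l+1}\sin\vartheta\dd\widetilde W_p$. Put $v_l^*=1$ for all other $l$. Here
and below, a solution with a random index is obtained by selecting among the
finitely many solutions with non-random indices. For $t\geq1$,
\[
r_v(t)=r_v(1)\exp\Big(s\int_1^te_v^T\dd\widetilde W-\big(b+\tfrac12s^2\big)(t-1)\Big),
\]
and $r_v(1)>0$ is the same for all messages. Therefore
\[
\log\int_{n_j+1}^{n_j+2}r_{v^*}\dd t=Y'+Y_1+\cdots+Y_{n_j}+Y'',
\]
where the terms come from the successive unit intervals and are independent. The
$Y_l$ are identically distributed and square integrable, and their mean is the
left-hand side of \eqref{growth}. The laws of $Y'$ and $Y''$ do not depend on $j$.
They are square integrable too, since each is bounded in absolute value by
$C(1+\sup_{[0,1]}|\mathcal B|)$ for a scalar Brownian motion $\mathcal B$.

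Define
\[
S_j=\beta_j\int_{I_j}\ee^{-\lambda(N-t)}r_{v^*}(t-t_j)\dd t .
\]
We have $n_j\log P=h\Theta^j-O(j)$. By \eqref{age},
$\log(\beta_j\ee^{-\lambda(N-t_j)})\geq-\lambda(1+2\eps+D)\Theta^j-O(j)$. Hence
\eqref{margin} and Chebyshev's inequality give $\gamma_1>0$ with
$\PP(S_j<\ee^{\gamma_1k_j})\leq C/k_j$. Summing over $v$ gives
$\EE S_j\leq m^{k_j}/\Lambda$. With Markov's inequality, we obtain
\begin{equation}\label{signal}
\PP\big(\ee^{\gamma_1k_j}\leq S_j\leq\ee^{k_j^2}/k_j\big)\geq1-C/k_j .
\end{equation}
On this event, as $g$ runs through the gains, $gS_j$ decreases from at least $1$ to
at most $1/k_j$ by factors $\ee^{-1/k_j}$. So every point of $[0,1]$ is within
$1/k_j$ of one of these values.

\emph{Step 4: claim (ii).} Choose $\gamma_0>0$ with $(c+\gamma_0)\log\Theta<1$. Put
$j_1=\lceil\gamma_0\log N\rceil$, $M_0=\lfloor c\log N\rfloor$ and $K=k_{j_1}$, so
that $K\geq N^{\gamma_0\log\Theta}$. Form a word from episodes of orders
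\[
j_1+M_0,\ j_1+M_0-1,\ \ldots,\ j_1+1,
\]
in this order, followed by $K$ ones. Its length is $O(\Theta^{j_1+M_0})=o(N)$, and
we pad it in front with zeros to length $N$. The positions of the episodes are
non-random. Summing the lengths of the later episodes and of the final block shows
that \eqref{age} holds for each episode.

From time $t_e=N-K+1$ on, $z_0\geq1-\ee^{-2\lambda}$ and so $\Gamma(Z)=0$. Also
$|Z(N)+\sA^{-1}\sfb|\leq C\ee^{-\lambda K}$. By \eqref{contract} and
$\Lambda\geq2\lambda$, every fixed word $w$ of this form satisfies
\begin{equation}\label{true}
\dist(w,\{x_*\})\leq C\ee^{-\lambda K}.
\end{equation}

We now select the messages. For $i\leq M_0$ and $j=j_1+i$, compute $v^*$ and $S_j$
from $W^i$, choose the gain $g$ that minimizes $|gS_j-y_i|$, and use a message with
pair $(v^*,g)$. Ties are broken by a fixed rule. This message is a function of the
increments of $W^i$ on $I_j$ only. Call the resulting random word $w^*$.

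Fix $i$ and $j=j_1+i$. Let $x^*,y^*$ be the solution for the word $w^*$ and the path
$W^i$. Let $\bar x^*$ be the corresponding process from Step 2, extended by zero
outside $I_j$. We estimate $x^*-\bar x^*$ on three intervals.

(a) The word $w^*$ is independent of $W^i$ restricted to $[0,t_j]$. So Step 1 gives
$\|x^*(t)\|_q\leq1$ for $t\leq t_j$.

(b) Condition on all paths other than $W^i$. This fixes every message except the
one of order $j$. Bound the $q$th power for the selected message by the sum over all
$m^{k_j}$ messages, and apply \eqref{clean} to each term. This gives
$\|x^*(t)-\bar x^*(t)\|_q\leq1$ for $t\in I_j$, and $\|x^*(t_j')\|_q\leq1$.

(c) Condition in addition on $W^i$ up to time $t_j'$. The whole word is then fixed,
and the later increments of $W^i$ are independent of the conditioning. So
\eqref{contract} gives $\|x^*(t)\|_q\leq2$ for $t\geq t_j'$, and
$\|x^*(t)\|_q\leq2\ee^{-\Lambda(t-t_e)}$ for $t\geq t_e$.

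Since $y^*(N)=\int_0^N\ee^{-\lambda(N-t)}|x^*|\dd t$ and
$gS_j=\int_0^N\ee^{-\lambda(N-t)}|\bar x^*|\dd t$, it follows that
\[
\|y^*(N)-gS_j\|_q\leq2\int_0^N\ee^{-\lambda(N-t)-\Lambda(t-t_e)_+}\dd t
\leq C\ee^{-\lambda K}.
\]
Also $\|x^*(N)\|_q\leq C\ee^{-\lambda K}$. Markov's inequality and \eqref{signal} now
give
\[
\PP\big(|X^i_{w^*}-x_*-y_i\mathbf e_n|>2/K\big)\leq C/K .
\]
A union bound over $i\leq M_0$ costs $CM_0/K\to0$. Together with \eqref{true}, this
proves (ii) for every $\gamma<\gamma_0\log\Theta$.

\emph{Step 5: claim (iii).} Let the word consist of zeros followed by one episode,
of the largest order $j$ that fits. Then $k_j\geq N/C$ and \eqref{age} holds. Use the
pair $(v^*,1)$ computed from $W^1$. We have
\[
y^*(N)\geq S_j-\int_{I_j}\ee^{-\lambda(N-t)}|x^*-\bar x^*|\dd t,
\]
and, as in (b), the integral has $L^q$ norm at most $1/\lambda$. By \eqref{signal},
claim (iii) holds for all sufficiently small $\gamma>0$.
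\end{proof}

\end{document}
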